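\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Smp}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}

\title{The curse of dimensionality in deterministic sparse FFTs\\ for real positive vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of a deterministic sparse FFT of a real positive vector depends on the dimension. The task is to estimate every entry of a nonnegative spectrum on the grid $\Z_M^d$, of size $N=M^d$, to within $1/R$ times the total mass. When $M\ge4$ is a power of two and $R\le N^{1/3}$, the optimal number of adaptive samples is $R\cdot2^{\Theta(\min\{d,\log R\})}$, up to factors polylogarithmic in $N$. An exponential dependence on $d$ is therefore unavoidable. For a fixed side length $M$, it can be avoided if and only if $M$ is squarefree. It also disappears when the samples lie on a rank-1 lattice. The algorithms are stable to noise, and the best previous deterministic bound for this guarantee was quadratic in $R$. The lower bound comes from additive combinatorics, and also applies to randomized hashing filters of any shape.
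\end{abstract}

\section{Introduction}

The Fast Fourier Transform (FFT) \cite{CT} computes the spectrum of a vector of size $N$ in $\cO(N\log N)$ operations, whatever the dimension of the underlying grid. Sparse FFTs read only a small part of the vector and return the $R\ll N$ significant entries of its spectrum. They may be randomized or deterministic, and they differ in the error they guarantee. We consider the entrywise, or $\ell_\infty/\ell_1$, guarantee. If $\hat f$ is the spectrum and $\sigma_R(\hat f)$ is its $\ell_1$ mass outside the $R$ largest entries, the output $z$ should satisfy
\begin{equation}\label{eq:linf}
\|z-\hat f\|_\infty\le \sigma_R(\hat f)/R .
\end{equation}
Under this guarantee no frequency that stands above the tail can be missed.

Letourneau, Langston, Meister and Lethin \cite{LLML} compare sparse FFTs through two overheads: the factor $C(p)$ paid for failure probability $p$, and the factor $C(d)$ paid in dimension $d$. They point out that $C(d)$ was at least exponential in the earlier multidimensional algorithms they survey, and that some applications cannot tolerate failure. For \emph{nonnegative} spectra that are sparse up to low-level noise, they give a randomized algorithm with $C(p)=\log(1/p)$ and $C(d)=\cO(1)$. It relies on two ideas. Positive coefficients do not cancel under aliasing, and sampling on a rank-1 lattice makes the problem one-dimensional. This leaves a natural question: \emph{can positivity remove both overheads entirely, and is it necessary to leave the standard grid to do so?}

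Among randomized algorithms, nearly linear cost in one dimension is due to a line of work that includes \cite{HIKP}. The filter-based extensions \cite{IK,Kap} are exponential in $d$. Nakos, Song and Wang \cite{NSW} removed the dependence on $d$ from the sample complexity, and Cheraghchi and Lyu \cite{CL26} recently did so with running time polynomial in $R\log N$.

Among deterministic algorithms, the cost for general spectra is quadratic in $R$ in \cite{Iwen,LN}, and almost quadratic for exactly sparse spectra in any dimension \cite{BKM}. Cheraghchi and Indyk \cite{CI} obtain exponent close to one on the Boolean cube, for the weaker $\ell_1/\ell_1$ guarantee. Plonka and Wannenwetsch \cite{PW} use positivity to obtain a fast deterministic method for vectors with short support. For \eqref{eq:linf}, the best known bound is $\cO(R^2\log N)$ samples, due to Li and Nakos \cite{LN}. The factor $R^2$ is necessary for signed spectra in every dimension \cite{Gan,LN}.

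We show that positive spectra behave differently, and that the answer to the question above depends on the arithmetic of the sampling set (Table~\ref{tab}).
\begin{itemize}
\item On a rank-1 lattice, both overheads can be removed. A deterministic algorithm achieves \eqref{eq:linf} with $R\,(\log N)^{\cO(1)}$ samples and almost linear running time, at polynomial precision.
\item On the standard power-of-two grid, they cannot both be removed. The optimal overhead of a deterministic algorithm is $2^{\Theta(\min\{d,\log R\})}$.
\item On grids of fixed side length $M$, both can be removed exactly when $M$ is squarefree. Thus nearly linear sample complexity is possible in all dimensions for $M=2,3,5,6,7,10$, and impossible for $M=4,8,9,12$.
\end{itemize}
The lower bound is unconditional. It allows adaptive sampling, exact samples and unlimited computation. To our knowledge it is the first proof that a sparse Fourier problem has sample complexity exponential in the dimension, relative to its one-dimensional version.

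\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|l|}\hline
Reference & Samples & Failure & Sampling set & Spectrum & Guarantee\\\hline
\cite{LLML} & $\tO(R)$ & yes & rank-1 lattice & positive & noisy sparse\\
\cite{NSW,CL26} & $\tO(R)$ & yes & grid, any $d$ & general & $\ell_2/\ell_2$\\
\cite{CI} & $\tO(R^{1+\alpha})$ & no & grid, $M=2$ & real & $\ell_1/\ell_1$\\
\cite{LN} & $\tilde\Theta(R^2)$ & no & grid, $d=1$ & general & $\ell_\infty/\ell_1$\\\hline\hline
This paper & $\tO(R)$ & no & rank-1 lattice & positive & $\ell_\infty/\ell_1$\\
This paper & $\tO(R)$ & no & fixed squarefree $M$ & positive & $\ell_\infty/\ell_1$\\
This paper & $R\cdot2^{\Theta(\min\{d,\log R\})}$ & no & $M=2^m\ge4$ & positive & $\ell_\infty/\ell_1$\\\hline
\end{tabular}
\caption{\footnotesize Sample complexities, up to polylogarithmic factors. ``Failure'' indicates a positive probability of error, and $\alpha>0$ is any constant. The last row is both an upper and a lower bound.}
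\label{tab}
\end{table}

Several of our tools are borrowed. The search through aliased spectra is that of \cite{LLML,PW}, and is related to the tree search of \cite{KM}. Overestimating a nonnegative entry by the mass of its bucket is the idea of the Count-Min sketch \cite{CM}. Chan and Lewenstein \cite{ChL} build a hash function for a known set greedily, in stages; we do this for an unknown spectrum, measuring progress from samples. Different primes are combined by Smolyak's formula \cite{Smo}. The lower bound uses the Balog--Szemer\'edi--Gowers theorem and a binary expansion argument in the style of Bukh \cite{Bukh}. The tension between small doubling and reduction modulo $2$ also appears in work of Green, Manners and Tao \cite{GMT}.

Section~\ref{sec:problem} states the problem and the main theorems. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:md} treats rank-1 lattices, the lower bound and squarefree grids. The proofs are collected in Appendix~\ref{app}.

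\section{Statement of the problem and preliminaries}\label{sec:problem}

Let $M\ge2$, $G=\Z_M^d$ and $N=M^d$. Write $e(\theta)=e^{2\pi i\theta}$ and $\ip tx=t\cdot x/M \bmod 1$. Logarithms are in base $2$. We abbreviate the spectrum $\hat f$ to $w$, and consider signals
\begin{equation}\label{eq:signal}
f(t)=\sum_{x\in G}w_x\,e(-\ip tx),\qquad w_x\ge0 ,\quad t\in G.
\end{equation}
No sparsity is assumed. A \emph{sample} is a value $f(t)$ with an arbitrary error of modulus at most a known level $\eta$. Each sample point may depend on the earlier answers. Running times count arithmetic operations, including evaluations of $e(\cdot)$.

\begin{defn}
$\Smp(M,d,R)$ is the least number of exact samples with which a deterministic algorithm can compute, for every $w\ge0$, a vector $z$ such that $\|z-w\|_\infty\le\|w\|_1/R$.
\end{defn}

This requirement is weaker than \eqref{eq:linf}, so lower bounds on $\Smp$ apply to \eqref{eq:linf} as well.

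\begin{theorem}[Power-of-two grids]\label{thm:two}
There are absolute constants $c,C>0$ such that, whenever $M\ge4$ is a power of two and $2\le R\le N^{1/3}$,
\[
c\,R\cdot2^{c\min\{d,\log R\}}\;\le\;\Smp(M,d,R)\;\le\;R\cdot2^{C\min\{d,\log R\}}(\log N)^C .
\]
\end{theorem}

\begin{theorem}[Fixed side length]\label{thm:fixed}
Fix $M\ge2$. If $M$ is squarefree, then $\Smp(M,d,R)\le R\,(2d)^{\cO(1)}$ for all $d$ and $R\ge2$. Otherwise, let $p$ be the least prime with $p^2\mid M$. Then
\[
\Smp(M,d,R)\le R^{\,1+1/\log p}\,(2d)^{\cO(1)}\quad\text{for all }d\text{ and }R\ge2,
\]
and
\[
\Smp(M,d,R)=\Omega\big(R^{\,1+1/(212\log p)}\big)\quad\text{whenever }2\le R\le p^d .
\]
The constants in the upper bounds depend on $M$.
\end{theorem}

Taking $R=p^d$ shows that the best exponent of $R$ is $1+\Theta(1/\log p)$ when $M$ is not squarefree. The upper bounds come from the following more precise statement. Here $\tO$ hides factors polynomial in $\log N$ and $\log(1/\delta)$.

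\begin{theorem}[Algorithms]\label{thm:alg}
Let $4\le R\le N$ and $0<\delta\le1/R$. A deterministic algorithm returns a vector $z$ with $\cO(R\log(1/\delta))$ nonzero entries such that $0\le z\le w$ and
\begin{equation}\label{eq:guar}
\|w-z\|_\infty\le\frac{\sigma_R(w)}R+\cO\big(\Lambda\,(\eta+\delta\|w\|_1)\big),
\end{equation}
at the following cost.
\begin{enumerate}
\item[(a)] If $M$ is a power of two, then $\Lambda=1$, the number of samples is $\tO(R)\cdot2^{\cO(\min\{d,\log R\})}$, and the running time is $\tO\big(R^{1+\cO(1/\log\log R)}\big)\cdot(\log(1/\delta))^{\cO(d+\log\log R)}$.
\item[(b)] For every $M$ and $d$, one can take $\Lambda=1$ with $\tO(R^{\log3})=\tO(R^{1.585})$ samples.
\item[(c)] Let $M$ be fixed, with constants allowed to depend on it, and $\Lambda=(\log R)^{\cO(1)}$. If $M$ is squarefree, the number of samples and the running time are $\tO(R)$. Otherwise the number of samples is $\tO(R^{\log(2p-1)/\log p})$, with $p$ as in Theorem~\ref{thm:fixed}.
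\end{enumerate}
In all cases the algorithm can also be run in time polynomial in $R$, $\log N$, $\log(1/\delta)$ and the largest prime factor of $M$.
\end{theorem}

\begin{remark}
Positivity and adaptivity are both needed to get below $R^2$, for the reason behind the bound of \cite{Gan}. Let $T=-T$ contain the sample points, with $|T|\le N/2$, and put $y=\mathbf 1_{\{0\}}-N^{-1}\sum_{t\in T}e(\ip t\cdot)$. This real spectrum has zero samples on $T$, and $y_0\ge1/2$. By Parseval's identity, $\|y\|_1\le1+\sqrt{|T|}$. A nonadaptive algorithm cannot distinguish the positive part of $y$ from its negative part. An adaptive algorithm for signed spectra cannot distinguish $y$ from $0$, if $T$ is taken from its run on $0$. Either way $y_0\le\|y\|_1/R$, so $\sqrt{|T|}\ge R/2-1$.
\end{remark}

A \emph{filter} is a function on $G$ given as a finite sum $g(x)=\sum_jc_j\,e(\ip{t_j}x)$. Its \emph{size} is the number of terms, and its \emph{weight} is $\|g\|_A=\sum_j|c_j|$. Since
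\begin{equation}\label{eq:conv}
(g*w)(y):=\sum_xg(y-x)\,w_x=\sum_jc_j\,e(\ip{t_j}y)\,f(t_j),
\end{equation}
the samples at the points $t_j$ determine $g*w$ everywhere, up to an error $\|g\|_A\,\eta$. A \emph{convolution query of accuracy $\eta$} takes a real-valued filter $g$ and a set $\cS\subset G$. It returns real numbers within $\|g\|_A\,\eta$ of $(g*w)(y)$, for $y\in\cS$.

We use the following known construction of small-bias sets.

\begin{lemma}[\cite{JM}; see also \cite{AMN}]\label{lem:bias}
There is an absolute integer $\kappa\ge1$ with the following property. For $0<\beta\le1/2$, one can construct deterministically a multiset $\cA(\beta)\subset G$ such that $|\avg_{a\in\cA(\beta)}e(\ip ax)|\le\beta$ for every $x\ne0$. Its size and construction time are at most $(\log(2N)/\beta)^\kappa$.
\end{lemma}

The filter $\psi(x)=2-2\,\mathrm{Re}\avg_{a\in\cA(1/2)}e(\ip ax)$ has size $\tO(1)$ and weight at most $4$, and
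\begin{equation}\label{eq:psi}
\psi(0)=0,\qquad 1\le\psi(x)\le3\quad(x\ne0).
\end{equation}
The normalized Fej\'er kernel is
\[
F_D(\theta)=\Big|\frac1D\sum_{j=0}^{D-1}e(j\theta)\Big|^2=\sum_{|j|<D}\frac{D-|j|}{D^2}\,e(j\theta).
\]
It takes values in $[0,1]$, equals $1$ at $0$, and vanishes at the other multiples of $1/D$ modulo $1$. Its coefficients are positive and sum to $1$, and the constant one is $1/D$. Averaging term by term therefore gives, for every real $\phi$,
\begin{equation}\label{eq:avg}
\avg_{a\in\cA(\beta)}F_D(\phi+\ip ay)\le\frac1D+\beta\qquad\text{if }jy\ne0\text{ for }0<j<D .
\end{equation}

\section{A deterministic sparse FFT}\label{sec:alg}

The algorithm has three parts. A search finds the large entries, using a routine that estimates values on a candidate set. An outer loop then subtracts what has been found. The middle part is the one in which the dimension matters, and we specify it first.

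\begin{defn}
An \emph{$(\varepsilon,\Lambda)$-estimator} is a deterministic procedure with the following behaviour. Given $\cS\subset G$ and convolution queries of accuracy $\eta$ to a vector $u\ge0$, it returns numbers $v_y$ with $|v_y-u_y|\le\varepsilon\|u\|_1+\Lambda\eta$ for all $y\in\cS$.
\end{defn}

\subsection{Finding the support}

Let $\pi_0,\dots,\pi_P$ be maps $G\to G$ that multiply each coordinate by a divisor of $M$. Choose them so that $\pi_0=0$, $\pi_P$ is the identity, and $\pi_{k-1}=\rho_k\circ\pi_k$, where $\rho_k$ multiplies one coordinate by a prime factor of $M$. Then $P\le\log N$. The aliased vector
\[
u^{(k)}_y=\sum_{x:\,\pi_kx=y}u_x
\]
is nonnegative and has the same mass as $u$. Its signal at $t$ is the signal of $u$ at $\pi_kt$.

\begin{algorithm}[h]
\caption{FIND\_SUPPORT$(u,\varepsilon)$}\label{alg:supp}
\begin{algorithmic}[1]
\State $\cS_0\gets\{0\}$.
\For{$k$ from $1$ to $P$}
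\State Run an $(\varepsilon,\Lambda)$-estimator for $u^{(k)}$ on the candidates $\rho_k^{-1}(\cS_{k-1})$, obtaining $v$.
\State Let $\cS_k$ be the $\lceil1/\varepsilon\rceil$ candidates with the largest $v_y$ (all of them, if there are fewer).
\EndFor
\State Output $\cS_P$ and the last estimates $v$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:supp}
If $\tau\ge\varepsilon\|u\|_1+\Lambda\eta$, the set returned by Algorithm~\ref{alg:supp} contains every $x$ with $u_x>3\tau$.
\end{prop}

\subsection{Recovering values on a candidate support}

For a nonnegative filter $K$ with $K(0)=1$, the number $(K*u)(y)$ exceeds $u_y$ by the mass that leaks in from other frequencies. This leakage can be measured without knowing $u_y$. By \eqref{eq:psi}, it agrees with $((K\psi)*u)(y)$ up to a factor of $3$. We can thus choose filters greedily, and afterwards check at which points they worked.

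\begin{defn}
An \emph{$(\varepsilon,\Lambda)$-certificate} for $u$ and $\cS$ is a pair of real filters $(K,B)$ of weight at most $\Lambda$ such that $K(0)=1$, $B\ge0$, $|K(x)|\le B(x)$ for $x\ne0$, and
\[
\avg_{y\in\cS}\,(B*u)(y)\le\tfrac\varepsilon2\|u\|_1+\Lambda\eta .
\]
\end{defn}

\begin{lemma}\label{lem:half}
A procedure that finds $(\varepsilon,\Lambda)$-certificates gives an $(\varepsilon,5\Lambda)$-estimator. The estimator calls it $\cO(\log N)$ times, and makes one query to $K$ and one to $B$ after each call.
\end{lemma}

Let $M$ be a power of two. We take $K$ to be a product of Fej\'er kernels $F_{D_i}(\ip{a_i}x)$. A factor reduces the leakage by about $D_i$ and multiplies the size by about $2D_i$, so we want few factors. On the other hand, choosing $a_i$ requires trying about $D_i^\kappa$ candidates, so the last factors must have small degree. Differences $x$ of small order need separate treatment, because \eqref{eq:avg} does not apply to them. The first $d$ factors remove these differences exactly.

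\begin{algorithm}[h]
\caption{FIND\_CERTIFICATE$(u,\cS,\varepsilon)$, for $M$ a power of two}\label{alg:cert}
\begin{algorithmic}[1]
\State $\ell\gets\lceil\log(17/\varepsilon)\rceil$, \ $b\gets\lfloor\ell/(d+\kappa+\lceil\log\ell\rceil)\rfloor$, \ $D_0\gets2^b$, \ $\psi_0(x):=\psi(D_0x)$.
\State $K\gets1$, \ $n\gets\ell$, \ $i\gets0$.
\While{$n>0$}
\State $i\gets i+1$.
\If{$b\ge1$ and $i\le d$}
\State $b_i\gets b$, \ $\mathcal C\gets\{e_i+2a:a\in\cA(2^{-b_i}/\ell)\}$, where $e_i$ is the $i$th unit vector.
\Else
\State $b_i\gets\min\{b+1,\lceil n/(\kappa+1)\rceil\}$, \ $\mathcal C\gets\cA(2^{-b_i}/\ell)$.
\EndIf
\State Put $D_i=2^{b_i}$ and $K^a=K\cdot F_{D_i}(\ip a\cdot)$ for $a\in\mathcal C$.
\State Choose $a_i\in\mathcal C$ to minimize the measured value of $\avg_{y\in\cS}((K^a\psi_0)*u)(y)$.
\State $K\gets K^{a_i}$, \ $n\gets n-b_i$.
\EndWhile
\State Output $(K,K\psi_0)$.
\end{algorithmic}
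\end{algorithm}

\begin{prop}\label{prop:cert}
Let $1/(12N)\le\varepsilon\le1/2$. Algorithm~\ref{alg:cert} returns an $(\varepsilon,32)$-certificate after $r\le\min\{\ell,\cO(d+\log\ell)\}$ steps. The filters it queries have total size $\tO(2^{r}/\varepsilon)$. If $b$ is set to $0$, it returns an $(\varepsilon,32)$-certificate for every $M$, with total size $\tO(\varepsilon^{-\log3})$.
\end{prop}

\subsection{Stability to noise and to the tail}

So far the error is proportional to the whole mass of the spectrum. To replace that mass by $\sigma_R(w)$, we subtract estimates and repeat. We subtract only guaranteed \emph{under}estimates, so that the residual remains nonnegative.

\begin{algorithm}[h]
\caption{SPARSE\_FFT$(R,\delta,\eta)$}\label{alg:main}
\begin{algorithmic}[1]
\State Let $W$ be the real part of a sample of $f(0)$, plus $\eta$.
\State $\eta_1\gets2\eta+3\delta W$, \ $\varepsilon\gets1/(12R)$, \ $z\gets0$.
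\For{$\lceil\log(1/\delta)\rceil$ rounds}
\State Access $u=w-z$ and its aliased vectors by convolution queries of accuracy $\eta_1$.
\State Query the filter $1$ and add $\eta_1$, obtaining $m_u\in[\,\|u\|_1,\|u\|_1+2\eta_1]$. Put $\tau=\varepsilon m_u+\Lambda\eta_1$.
\State $(\cS,v)\gets$ FIND\_SUPPORT$(u,\varepsilon)$.
\State $z_x\gets z_x+\max\{0,v_x-\tau\}$ for $x\in\cS$.
\EndFor
\State Output $z$.
\end{algorithmic}
\end{algorithm}

The difference between $\eta_1$ and $\eta$ leaves room for fast approximate evaluation of the sums involved.

\begin{prop}\label{prop:main}
With an $(\varepsilon,\Lambda)$-estimator, where $\Lambda\ge1$, Algorithm~\ref{alg:main} satisfies $0\le z\le w$ and \eqref{eq:guar}.
\end{prop}

\section{The multidimensional sparse FFT}\label{sec:md}

\subsection{Rank-1 lattices}

Let $M$ be a power of two, and let $\varphi(\xi)=\sum_xw_x\,e(-\xi\cdot x)$ on $[0,1)^d$, with $x\in\{0,\dots,M-1\}^d$. Then \eqref{eq:signal} consists of the values of $\varphi$ on the standard grid. Following \cite{LLML}, we may instead sample at the points $n\gamma/N\bmod1$, where $\gamma=(1,M,\dots,M^{d-1})$ and $0\le n<N$. The map $x\mapsto\gamma\cdot x$ is a bijection onto $\{0,\dots,N-1\}$, so these values form a one-dimensional signal of length $N$ with the same coefficients. Theorem~\ref{thm:alg}(a) with $d=1$ gives the following.

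\begin{cor}\label{cor:lattice}
With samples on the rank-1 lattice, \eqref{eq:guar} holds with $\Lambda=1$ using $\tO(R)$ samples, deterministically and in every dimension. For $\delta=R^{-\cO(1)}$ the running time is $R^{1+o(1)}(\log N)^{\cO(1)}$.
\end{cor}

The lattice and the grid both have $N$ points, and both determine $w$. We now show that the grid can require polynomially more samples.

\subsection{The lower bound on the grid}

Suppose that $q\ge2$ and $q^2\mid M$. Put
\[
H=\{x\in G:qx=0\},\qquad U=\{qx:x\in G\}.
\]
Then $|H|=q^d$, and $U$ is the annihilator of $H$. The assumption $q^2\mid M$ says that $H\subset U$. The key fact is that a small filter cannot have little mass on both $G$ and $H$.

\begin{prop}\label{prop:filter}
Let $q^2\mid M$, $q\ge2$ and $k\ge1$. Let $g=\sum_{t\in T}c_t\,e(\ip t\cdot)$, where $T\subset G$ and the $c_t$ are complex. If
\[
|g(0)|\ge1,\qquad\avg_{x\in G}|g(x)|\le\frac1k,\qquad\avg_{x\in H}|g(x)|\le\frac1k,
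\]
then $|T|\ge\frac1{16}\,k^{\,1+1/(212\log q)}$.
\end{prop}

To see the mechanism, suppose that $|T|$ is close to $k$. Small mass on $G$ forces a large part of $T$ to be nearly closed under addition. Small mass on $H$ forces that part to lie in nearly distinct cosets of $U$. Multiplying it by $q$ then produces many distinct points of $U$, because $H\subset U$. But a set that is nearly closed under addition nearly contains its own dilate, so it must have many points in a single coset of $U$, which is a contradiction.

By linear programming duality, every correct deterministic algorithm must sample the frequencies of such a filter.

\begin{prop}\label{prop:lower}
If $q\ge2$, $q^2\mid M$ and $2\le R\le q^d$, then $\Smp(M,d,R)=\Omega\big(R^{\,1+1/(212\log q)}\big)$, with an absolute implied constant.
\end{prop}

In particular, take $M=4$ and $R=2^d$. A deterministic algorithm that uses $C(d)\,R\,(\log N)^{\cO(1)}$ samples on power-of-two grids must have $C(d)=2^{\Omega(d)}$.

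\begin{remark}\label{rem:ext}
The same bound holds for the expected number of samples of a randomized algorithm that never errs. It also holds for support finding alone, that is, for returning a list of fewer than $q^d$ frequencies that contains every $x$ with $w_x>3\|w\|_1/R$.
\end{remark}

Proposition~\ref{prop:filter} does not assume positivity, so it also limits the random filters used to hash general spectra into buckets. Box-shaped filters are known to have exponential cost in $d$; see the discussion in \cite{NSW}. No other shape does better.

\begin{cor}\label{cor:filter}
Let $M\ge4$ be a power of two and $2\le R\le N^{1/3}$. Consider random filters with $g(0)=1$ and $\mathbb E|g(x)|\le1/R$ for every $x\ne0$. The least possible maximum size of such a filter is $R\cdot2^{\Theta(\min\{d,\log R\})}$, up to a constant factor.
\end{cor}

\subsection{Grids of fixed side length}

When $M$ is prime, $F_M(\ip ax)$ is the indicator of a subgroup. It has size $M$ and reduces the leakage by a factor of about $M$, so nothing is lost. When $M=6$, there is one such chain of filters for each of the primes $2$ and $3$. Each chain must reach size about $R$, so their product has size about $R^2$. We replace the product by a signed combination of partial products, indexed by a hyperbolic cross, and choose the chains together.

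\begin{prop}\label{prop:smolyak}
Fix $M$, and let $1/(12N)\le\varepsilon\le1/2$. Put $\alpha=1$ if $M$ is squarefree. Otherwise put $\alpha=\log(2p-1)/\log p$, where $p$ is the least prime with $p^2\mid M$. One can find an $(\varepsilon,\Lambda)$-certificate with $\Lambda=(\log(2/\varepsilon))^{\cO(1)}$, using $\tO(1)$ convolution queries with filters of size $\tO(\varepsilon^{-\alpha})$.
\end{prop}

\section{Conclusion}

For positive spectra, a deterministic sparse FFT with an entrywise guarantee needs far fewer than the $R^2$ samples required in general. It needs only $\tO(R)$ samples on a rank-1 lattice or on a grid of fixed squarefree side length. On power-of-two grids with $M\ge4$, an overhead exponential in $\min\{d,\log R\}$ is necessary and sufficient. Changing the sampling set, as proposed in \cite{LLML}, therefore gives a provable polynomial saving.

We have not determined the constants in the exponents. For $M=4$, the best exponent of $R$ that is valid in all dimensions lies between $1+1/212$ and $\log3$. The lower bound concerns entrywise accuracy without failure. It does not apply to the $\ell_1/\ell_1$ guarantee, to exactly sparse inputs, or to algorithms that may err. The algorithms have not been implemented.

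\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Section~\ref{sec:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:supp}]
We show by induction that $\cS_k$ contains every $y$ with $u^{(k)}_y>3\tau$. This holds for $k=0$, since $u^{(0)}$ is supported at $0$. Let $k\ge1$ and $u^{(k)}_y>3\tau$. By positivity, $u^{(k-1)}_{\rho_ky}\ge u^{(k)}_y$, so $y$ is a candidate, and $v_y>2\tau$. Any candidate $y'$ with $v_{y'}\ge v_y$ has $u^{(k)}_{y'}>\tau\ge\varepsilon\|u\|_1$. There are at most $1/\varepsilon$ such candidates, including $y$. Hence $y$ is kept.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Given a certificate, we have $|(K*u)(y)-u_y|\le(B*u)(y)$ for every $y$. By Markov's inequality, at least $\lceil|\cS|/2\rceil$ points of $\cS$ satisfy $(B*u)(y)\le\varepsilon\|u\|_1+2\Lambda\eta$. Select the $\lceil|\cS|/2\rceil$ points with the smallest measured values of $B*u$. Their true values are at most $\varepsilon\|u\|_1+4\Lambda\eta$. At these points the measured value of $K*u$ is within $\varepsilon\|u\|_1+5\Lambda\eta$ of $u_y$. Record these estimates, remove the points from $\cS$, and repeat.
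\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
\emph{Number of steps.} Every $b_i$ is at least $1$. Also $db\le\ell$, and $b_i\le n$ in the second branch. Hence $b_1+\dots+b_r=\ell$ and $r\le\ell$. The first branch is used at most $d$ times. Since $\ell<(d+\kappa+\lceil\log\ell\rceil)(b+1)$, there are $\cO(d+\log\ell)$ steps with $b_i=b+1$. Every other step multiplies $n$ by at most $\kappa/(\kappa+1)$. So $r=\cO(d+\log\ell)$.

\emph{The pointwise bound.} Clearly $K\ge0$, $K(0)=1$, $\|K\|_A=1$ and $\|K\psi_0\|_A\le4$. Let $x\ne0$. If $D_0x\ne0$, then $K(x)\le K(x)\psi_0(x)$ by \eqref{eq:psi}. If $D_0x=0$, then $b\ge1$. The matrix with rows $a_1,\dots,a_d$ is the identity modulo $2$, so it is invertible modulo $M$. Hence $\ip{a_i}x\ne0$ for some $i\le d$. This number is a multiple of $1/D_0$, and $D_i=D_0$. Therefore $K(x)=0$.

\emph{The average bound.} Let $K_i$ be the filter after step $i$, and put
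\[
V_i=\avg_{y\in\cS}\ \sum_{x}K_i(x)\,\psi_0(x)\,u_{y-x}.
\]
Then $V_0\le3\|u\|_1$. Only points with $D_0x\ne0$ contribute. The order of such a point is a power of two, and so is at least $2D_0$. In the first branch, apply \eqref{eq:avg} to the point $2x$ with $\phi=\ip{e_i}x$ and $D=D_0$. In the second, apply it to $x$ with $\phi=0$ and $D=D_i\le2D_0$. In both cases,
\[
\avg_{a\in\mathcal C}F_{D_i}(\ip ax)\le\theta_i:=\frac{1+1/\ell}{D_i}\le\frac34 .
\]
All other factors in the sum are nonnegative. So some candidate gives a value at most $\theta_iV_{i-1}$. Each value is measured to within $4\eta$, and thus $V_i\le\theta_iV_{i-1}+8\eta$. Since $r\le\ell$, we have $\prod_i\theta_i\le\exp(1)\,2^{-\ell}$. It follows that
\[
V_r\le3\exp(1)\,2^{-\ell}\|u\|_1+32\eta\le\tfrac\varepsilon2\|u\|_1+32\eta .
\]

\emph{Cost.} Step $i$ queries at most $(\ell D_i\log2N)^\kappa$ filters, each of size $\tO(2^iD_1\cdots D_i)$. We have
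\[
b_1+\dots+b_i+\kappa b_i\le\ell+\kappa .
\]
In the first branch this follows from $(d+\kappa)b\le\ell$. In the second, the left side is at most $(\ell-n)+(\kappa+1)\lceil n/(\kappa+1)\rceil$, where $n$ is the value at the start of the step. The total size is therefore $\tO(2^{r+\ell})=\tO(2^r/\varepsilon)$.

Finally, let $b=0$. Then $\psi_0=\psi$ and every $D_i$ equals $2$. Inequality \eqref{eq:avg} with $D=2$ holds for every nonzero point, whatever $M$ is, so both bounds above remain valid. There are $\ell$ steps, each with $\tO(1)$ filters of size $\tO(3^\ell)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that $0\le u\le w$ at the start of a round, and let $u'$ be the residual at its end. On $\cS$ we have $|v_x-u_x|\le\tau$, so $0\le u'_x\le\min\{u_x,2\tau\}$. Outside $\cS$ we have $u'_x=u_x\le3\tau$, by Proposition~\ref{prop:supp}. Thus $0\le u'\le w$ and $\|u'\|_\infty\le3\tau$.

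Since $0\le u\le w$, we also have $\|u\|_1\le\sigma_R(w)+R\|u\|_\infty$. With $\varepsilon=1/(12R)$, this gives
\[
\|u'\|_\infty\le\frac{\sigma_R(w)}{4R}+\frac{\|u\|_\infty}4+\cO(\Lambda\eta_1).
\]
After $\lceil\log(1/\delta)\rceil$ rounds, the residual is at most $\sigma_R(w)/(3R)+\delta\|w\|_\infty+\cO(\Lambda\eta_1)$. Finally, $\|w\|_1\le W\le\|w\|_1+2\eta$, so $\eta_1=\cO(\eta+\delta\|w\|_1)$.
\end{proof}

The running time uses the standard Taylor series form of the nonuniform FFT \cite{AD}.

\begin{lemma}\label{lem:nufft}
Let $D_1,\dots,D_r\ge2$ be powers of two, and let $J=\{j\in\Z^r:|j_i|<D_i\}$. Let $\Theta$ be a list of points of $\mathbb R^r$. The matrix $(e(j\cdot\theta))_{\theta\in\Theta,\,j\in J}$ and its adjoint can be applied to a vector $c$, with entrywise error $\delta\|c\|_1$, in $(|J|+|\Theta|)\log|J|\cdot\cO(\log(2r/\delta))^r$ operations.
\end{lemma}

\begin{proof}
Write $\theta_i=y_i/(2D_i)+\phi_i$, with $y_i\in\Z$ and $|\phi_i|\le1/(4D_i)$. Then $|2\pi j_i\phi_i|\le\pi/2$. Replace each $e(j_i\phi_i)$ by its Taylor polynomial with $\cO(\log(2r/\delta))$ terms. This changes each matrix entry by at most $\delta$. The new matrix is a sum of $\cO(\log(2r/\delta))^r$ matrices. Each is obtained by selecting and rescaling rows and columns of the DFT matrix of $\prod_i\Z_{2D_i}$, and is applied with one FFT.
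\end{proof}

\subsection{Proofs of Section~\ref{sec:md}}

An \emph{additive quadruple} in a set $T$ is a solution of $t_1+t_2=t_3+t_4$ in $T$. We write $E(T)$ for the number of these. We use two results from additive combinatorics, valid in every abelian group.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers}, in the form of Reiher and Schoen \cite[Theorem 1.2]{RS} with their parameter $\varepsilon=1/3$. If $Z\ge1$ and $E(T)\ge|T|^3/Z$, there is $A\subset T$ with $|A|\ge\frac23Z^{-1/2}|T|$ and $|A-A|\le2^{48}Z^4|A|$.
\item \emph{Pl\"unnecke--Ruzsa} \cite[Chapter 6]{TV}. If $|A-A|\le\Gamma|A|$, then the iterated sumsets satisfy $|mA-nA|\le\Gamma^{m+n}|A|$.
\end{itemize}
We write $n\cdot A$ for the dilate $\{na:a\in A\}$.

\begin{lemma}\label{lem:sumset}
Let $q^2\mid M$ and $q\ge2$. Suppose that a nonempty set $A\subset G$ has at most $F$ points in each coset of $U$, and that $|A-A|\le\Gamma|A|$. Then $|A|\le F^2\,\Gamma^{3+10\log q}$.
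\end{lemma}

\begin{proof}
Put $\Delta=A-A$. Choose a maximal set $X\subset\Delta+\Delta$ for which the translates $x+A$, $x\in X$, are disjoint. They lie in $3A-2A$, so $|X|\le\Gamma^5$. By maximality, $\Delta+\Delta\subset X+\Delta$.

If $n\cdot\Delta\subset Y+\Delta$, then, since $0\in\Delta$, both $(2n)\cdot\Delta$ and $(2n+1)\cdot\Delta$ lie in
\[
2\cdot Y+\Delta+\Delta+\Delta\ \subset\ 2\cdot Y+X+X+\Delta .
\]
By induction on the binary digits of $q$, the set $q\cdot\Delta$ is covered by at most $\Gamma^{10\log q}$ translates of $\Delta$.

Next, let $\Delta'$ be the intersection of $\Delta$ with a coset of $U$. The set $A$ meets at least $|A|/F$ cosets of $U$. Pick one point of $A$ in each. The translates of $\Delta'$ by these points are disjoint subsets of $2A-A$. Hence $|\Delta'|\,|A|/F\le\Gamma^3|A|$, so $|\Delta'|\le\Gamma^3F$. In particular, each translate of $\Delta$ has at most $\Gamma^3F$ points in $U$. Since $q\cdot\Delta\subset U$,
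\[
|q\cdot A|\le|q\cdot\Delta|\le\Gamma^{3+10\log q}F .
\]
Finally, the kernel $H$ of multiplication by $q$ lies in $U$. This map is therefore at most $F$-to-one on $A$, and $|q\cdot A|\ge|A|/F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
All function norms in this proof refer to the uniform probability measure on $G$. By orthogonality of characters on $G$ and on $H$, for all $t\in T$ and $y\in G$,
\begin{equation}\label{eq:coef}
|c_t|\le\frac1k,\qquad
\Big|\sum_{t\in T\cap(y+U)}c_t\Big|=\Big|\avg_{x\in H}g(x)\,e(-\ip yx)\Big|\le\frac1k .
\end{equation}
Since $|\sum_tc_t|\ge1$, we can write $|T|=Lk$ with $L\ge1$.

Call a coset of $U$ \emph{crowded} if it contains more than $2L$ points of $T$. There are at most $k/2$ crowded cosets. By \eqref{eq:coef}, their total contribution to $\sum_tc_t$ has modulus at most $1/2$. Let $T'$ be the part of $T$ in the other cosets. Then
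\[
\Big|\sum_{t\in T'}c_t\Big|\ge\frac12,\qquad\text{and hence}\qquad|T'|\ge\frac k2 .
\]

Put $h(x)=\sum_{t\in T'}e(-\ip tx)$, so that $\avg_Ggh=\sum_{t\in T'}c_t$ and $\|h\|_4^4=E(T')$. By Parseval's identity and \eqref{eq:coef}, $\|g\|_2\le|T|^{1/2}/k$. H\"older's inequality, applied twice, gives
\[
\frac12\le\|g\|_{4/3}\|h\|_4\le\|g\|_1^{1/2}\|g\|_2^{1/2}\|h\|_4\le\frac{|T|^{1/4}}k\,E(T')^{1/4}.
\]
Thus
\[
E(T')\ge\frac{k^4}{16|T|}=\frac{|T|^3}{16L^4}\ge\frac{|T'|^3}{16L^4}.
\]
The Balog--Szemer\'edi--Gowers theorem with $Z=16L^4$ gives $A\subset T'$ with
\[
|A|\ge\frac k{12L^2},\qquad|A-A|\le(16L)^{16}|A| .
\]
Apply Lemma~\ref{lem:sumset} with $F=2L$. We obtain
\[
k\le48L^4\,(16L)^{48+160\log q}\le(16L)^{212\log q},
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower} and Remark~\ref{rem:ext}]
At least one sample is needed, so we may assume $R\ge6$. Let $\mu$ be the average of the uniform probability vectors on $G$ and on $H$. Then $\mu_0\le q^{-d}\le1/R$.

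Run the algorithm on the spectrum $\mu$, and suppose that it takes $n$ samples. Let $T$ consist of the sample points, their negatives and $0$, so that $|T|\le2n+1$. Call $\nu\ge0$ \emph{consistent} if its signal agrees with that of $\mu$ on $T$. A consistent vector has mass $1$, and produces the same run and the same output as $\mu$. Hence
\begin{equation}\label{eq:consistent}
\nu_0\le\mu_0+2/R\le3/R\qquad\text{for every consistent }\nu .
\end{equation}

Let $\mathcal V$ be the space of real-valued filters with frequencies in $T$. Since $T=-T$, consistency means that $\nu\ge0$ and $\sum_x\nu_xg(x)=\sum_x\mu_xg(x)$ for all $g\in\mathcal V$. Maximizing $\nu_0$ under these constraints is a finite linear program. It is feasible, and its value is at most $3/R$. By strong duality, there is $g\in\mathcal V$ with
\[
g\ge0,\qquad g(0)\ge1,\qquad\sum_x\mu_x\,g(x)\le3/R .
\]
The averages of $g$ over $G$ and over $H$ are then both at most $6/R$. Proposition~\ref{prop:filter} with $k=R/6$ gives the bound on $n$.

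For an algorithm that never errs, apply this argument to each choice of its random bits. For an algorithm that only returns a list, choose $h\in H$ outside the list it returns on $\mu$. The vector $\mu$ is invariant under translation by $h$, so the translate by $h$ of a consistent $\nu$ is consistent. That translate has mass $\nu_0$ at $h$, and $h$ is not listed. This gives $\nu_0\le3/R$ again, which is all that was used from \eqref{eq:consistent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smolyak}]
Let $p_1,\dots,p_s$ be the primes dividing $M$. By the Chinese remainder theorem, there are integers $\lambda_i$ such that $x\mapsto\lambda_ix$ is the projection of $G$ onto its $p_i$-primary part. In particular $x=\sum_i\lambda_ix$. Let $\ell\ge2$ be the least integer for which $Q=2^\ell$ satisfies
\[
Q\ge M,\qquad3\cdot6^s(\ell+1)^sM/Q\le\varepsilon/2 .
\]
Then $Q=\tO(1/\varepsilon)$. For $j\in\Z_{\ge0}^s$, write $\Pi(j)=\prod_ip_i^{j_i}$, and put
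\[
J=\{j:\Pi(j)\le Q\},\qquad J^*=\{j\in J:\Pi(j)>Q/M\},\qquad n_i=\lfloor\log_{p_i}Q\rfloor .
\]
Note that $|J|\le(\ell+1)^s$. We shall choose points $a_{i,m}\in\cA(1/(\ell M))$ for $1\le m\le n_i$. They define
\[
K^i_h(x)=\prod_{m=1}^hF_{p_i}(\ip{a_{i,m}}{\lambda_ix}),\qquad
K_j=\prod_iK^i_{j_i},\qquad
\Psi_j(x)=\prod_{i:\,j_i>0}\psi(\lambda_ix).
\]
With $K^i_0=1$ and $K^i_{-1}=0$, the certificate is
\[
K=\sum_{j\in J}\prod_i\big(K^i_{j_i}-K^i_{j_i-1}\big),\qquad B=2^s\sum_{j\in J^*}K_j\Psi_j .
\]
Clearly $K(0)=1$ and $B\ge0$, and both weights are at most $8^s|J|$.

\emph{The pointwise bound.} Fix $x\ne0$, and let $I=\{i:\lambda_ix\ne0\}$, a nonempty set. For $i\notin I$ we have $K^i_h(x)=1$ for all $h\ge0$. So only indices $j$ supported in $I$ contribute to $K(x)$.

For $i\in I$, the values $K^i_h(x)$ lie in $[0,1]$ and are nonincreasing in $h\ge0$. Hence there are independent random variables $v_i\in\{0,\dots,n_i\}$ with $\mathbb P(v_i\ge h)=K^i_h(x)$. For $1\le h\le n_i$, we have $K^i_h(x)-K^i_{h-1}(x)=-\mathbb P(v_i=h-1)$. Grouping the indices $j$ by their support gives
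\[
K(x)=\mathbb E\sum_{I'\subset I}(-1)^{|I'|}\,\mathbf 1\Big[\prod_{i\in I'}p_i^{\,v_i+1}\le Q\Big].
\]
If $\prod_{i\in I}p_i^{\,v_i+1}\le Q$, every indicator equals $1$ and the alternating sum is zero. Otherwise $\prod_{i\in I}p_i^{\,v_i}>Q/M$. In that case, lower the exponents one unit at a time until the product is at most $Q$. This produces some $j\in J^*$, supported in $I$, with $j_i\le v_i$ for all $i\in I$. For a fixed such $j$, the event that these inequalities hold has probability $K_j(x)$, and $\Psi_j(x)\ge1$. The alternating sum has modulus at most $2^s$, so a union bound gives $|K(x)|\le B(x)$.

\emph{Choosing the points.} Suppose that $h_i$ points have been chosen for the prime $p_i$. Put $\theta_i=(1+1/\ell)/p_i\le1$, and let $j\wedge h$ be the coordinatewise minimum. Define
\[
\Phi(h)=\sum_{j\in J^*}\ \prod_i\theta_i^{\max\{j_i-h_i,0\}}\ \avg_{y\in\cS}\big((K_{j\wedge h}\Psi_j)*u\big)(y).
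\]
This can be measured to within $4^s|J|\eta$. For $j\in J^*$ we have $\sum_ij_i\le\ell$, and so $\prod_i\theta_i^{j_i}\le3M/Q$. Therefore $\Phi(0)\le3^{s+1}|J|(M/Q)\|u\|_1$.

Now add one point for the prime $p_i$. The terms with $j_i\le h_i$ do not change. A term with $j_i>h_i$ loses one factor $\theta_i$, and its filter gains the factor $F_{p_i}(\ip a{\lambda_ix})$. Its $\Psi_j$ vanishes unless $\lambda_ix\ne0$, in which case $\lambda_ix$ has order at least $p_i$. By \eqref{eq:avg}, the new factor then has average at most $\theta_i$ over $a\in\cA(1/(\ell M))$. So some choice of $a$ does not increase $\Phi$. Taking the choice with the smallest measured value increases $\Phi$ by at most $2\cdot4^s|J|\eta$.

After at most $s\ell$ steps all points have been chosen, and
\[
\avg_{y\in\cS}(B*u)(y)=2^s\Phi(n_1,\dots,n_s)\le\tfrac\varepsilon2\|u\|_1+\cO(\ell^{s+1})\,\eta .
\]

\emph{Cost.} We have queried $\tO(1)$ filters, each of the form $K_{j'}\Psi_j$ with $j'\in J$. The filters $K$ and $B$ are combinations of $\tO(1)$ filters $K_j$ and $K_j\Psi_j$ with $j\in J$. Each $\Psi_j$ has size $\tO(1)$. A factor $F_{p_i}(\ip a{\lambda_ix})$ has size $2p_i-1$. If $p_i^2\nmid M$, then $p_i\lambda_ix=0$ for all $x$, and this factor equals
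\begin{equation}\label{eq:subgroup}
\frac1{p_i}\sum_{m=0}^{p_i-1}e(m\ip a{\lambda_ix}),
\end{equation}
which has size $p_i$. The function $\log(2p-1)/\log p$ is decreasing for $p\ge2$. So every factor has size at most $p_i^\alpha$, and $K_j$ has size at most $Q^\alpha$ for $j\in J$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Run Algorithm~\ref{alg:main} with the estimator of Lemma~\ref{lem:half}. Use Proposition~\ref{prop:cert} in cases (a) and (b), and Proposition~\ref{prop:smolyak} in case (c). Each round adds at most $12R$ nonzero entries to $z$. In total $\tO(1)$ certificates are needed, with $\varepsilon=1/(12R)$. The sample bounds follow from \eqref{eq:conv}, and the error bound from Proposition~\ref{prop:main}.

A convolution query to the residual, or to one of its aliased vectors, involves two linear maps. The first evaluates the signal of $z$ at the sample points, so that it can be subtracted. The second evaluates \eqref{eq:conv} on the candidate set. That set has at most $12R$ times the largest prime factor of $M$ elements. Direct summation therefore gives the stated polynomial running time.

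For squarefree $M$, formula \eqref{eq:subgroup} writes $K_j$ as an average of characters indexed by the group $\prod_i\Z_{p_i}^{j_i}$, of order at most $Q$. For each term of $\Psi_j$, each of the two maps is one FFT on this group, together with $\tO(R)$ operations to sort frequencies into bins and apply phases. The running time is $\tO(R)$.

In case (a), each filter is a sum of $\tO(1)$ filters whose frequencies have the form $t_0+\sum_ij_ia_i$ with $|j_i|<D_i$. This form is preserved by the maps $\pi_k$. We apply Lemma~\ref{lem:nufft} to both linear maps, with $|J|\le2^{r+\ell}$ and $|\Theta|=\tO(R)$. Since $\|z\|_1\le W$, the residual samples have error at most $\eta+\delta W$, and modulus at most $2W+\eta$. The second map adds an error of at most $\delta\|g\|_A(2W+\eta)$. The total is at most $\|g\|_A\,\eta_1$, as required.

Since $D_i\le2^{1+\ell/\log\ell}$, the number of queries is $\tO(R^{\cO(1/\log\log R)})$. Each takes $\tO(R)\cdot\cO(\log(1/\delta))^r$ operations, where $r=\cO(d+\log\log R)$. This proves the time bound.
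\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and \ref{thm:fixed}]
If $2R>N$, read all $N$ samples. Otherwise apply Theorem~\ref{thm:alg} with $\eta=0$, with $2R$ in place of $R$, and with $\delta$ a small constant multiple of $1/(\Lambda R)$. Since $\log(2p-1)<1+\log p$, this gives all the upper bounds.

The lower bound in Theorem~\ref{thm:fixed} is Proposition~\ref{prop:lower} with $q=p$. For Theorem~\ref{thm:two}, write $M=2^m$ with $m\ge2$, and take $q=2^{\lceil(\log R)/d\rceil}$. Then $q\ge2$ and $q^d\ge R$. As $R\le N^{1/3}$, we have $\log q\le\lceil m/3\rceil\le m/2$, so $q^2\mid M$. Moreover,
\begin{equation}\label{eq:q}
\frac{\log R}{\log q}\ge\frac12\min\{d,\log R\}.
\end{equation}
Proposition~\ref{prop:lower} now gives $\Smp(M,d,R)=\Omega(R\cdot2^{\min\{d,\log R\}/424})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:filter}]
Take $q$ as in the last proof. The expectation of $\avg_G|g|+\avg_H|g|$ is at most $2(1/R+q^{-d})\le4/R$. So some realization of $g$ satisfies the hypotheses of Proposition~\ref{prop:filter} with $k=R/4$, provided $R\ge4$. Together with \eqref{eq:q}, this gives the lower bound, which is trivial for $R<4$.

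For the upper bound, choose independent uniform points $a_i\in G$. For these, \eqref{eq:avg} holds in expectation with $\beta=0$. If $d\ge\log R$, take the product of $\lceil\log R\rceil$ factors $F_2(\ip{a_i}x)$, which has size at most $3R^{\log3}$. Otherwise take $\prod_{i\le d}F_q(\ip{e_i+2a_i}x)$, which has size at most $(2q)^d\le4^dR$. As in the proof of Proposition~\ref{prop:cert}, it vanishes when $x\ne0$ and $qx=0$, and it has mean at most $q^{-d}\le1/R$ when $qx\ne0$.
\end{proof}

\end{document}
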